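# The Approximation Threshold of Robust Cooperative Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust cooperative cut is an $s$–$t$ cut that minimizes the largest of $l$ monotone submodular costs. For costs of curvature $\kappa<1$, Iyer (2020) gave an $l/(1-\kappa)$-approximation. His hardness bound grows only logarithmically with $l$, and he left the gap open. We show that the algorithmic factor is optimal for every fixed $l$ and $\kappa$. More generally, if the $i$-th cost has curvature $\kappa_i$ and clusters of at most $r_i$ edges, the approximation threshold is exactly $\sum_i (1-\kappa_i+\kappa_i/r_i)^{-1}$. For modular costs it is $l$, which answers a question of Kasperski and Zieliński in the case of cuts. These are NP-hardness results given the recent hardness theorems for Uniform Sparsest Cut and, for bounded clusters only, Unique Games. They also follow from the Small-Set Expansion Hypothesis. For non-monotone submodular costs in the value-oracle model, we prove unconditionally that the factor $l$ is optimal.

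## 1 Introduction

Submodular costs express discounts for items that are used together. For a set function $f$ on a finite set $E$, write $f(e\mid X)=f(X\cup\{e\})-f(X)$. The function is *submodular* if these gains do not increase as $X$ grows, and *monotone* if they are non-negative. When several costs $f_1,\dots,f_l$ are plausible, one wants a solution that is cheap under all of them. Iyer [10] studied this problem under many combinatorial constraints. We consider cuts:

$$
\text{Robust-Cut:}\qquad \min_{X\in\mathcal C}\ \max_{1\le i\le l} f_i(X).
$$

Here $E$ is the edge set of an undirected multigraph, and $\mathcal C$ consists of the edge sets whose removal separates $s$ from $t$. Each $f_i$ is monotone and submodular with $f_i(\emptyset)=0$.

The basic algorithm makes two simplifications. It replaces each cost by a modular upper bound, losing a factor that depends on curvature. It then replaces the maximum by a sum, losing a factor $l$. We prove that both losses are necessary, and that they occur together on the same instances.

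### 1.1 Motivating Applications

**Segmentation with uncertain clusters:** The cooperative cut model of Jegelka and Bilmes [12] groups similar image edges and charges a concave price for each group. The robust model of [10] uses $l$ groupings and the objective

$$
\max_i\sum_j\psi_j\big(w(X\cap\mathcal E^i_j)\big), \tag{1}
$$

where the $\psi_j$ are concave. Our hard instances have this explicit form, and they can be placed on a voxel grid with two slices.

**Cuts with several budgets:** If the $f_i$ measure different resources, one may accept a large overrun in one resource in exchange for a small overrun in another. We determine exactly which vectors of constant overrun factors can be guaranteed.

### 1.2 Related Work

**Submodular costs and curvature:** Iyer, Jegelka and Bilmes [11] proved curvature-dependent guarantees and oracle lower bounds for a single cost. For fixed $\kappa<1$ and large graphs, the bounds in [10] for Robust-Cut become $l/(1-\kappa)$ from above and $\max\{1/(1-\kappa),\log^{1-\epsilon}l\}$ from below. For constant $l$, that paper removes the factor $l$ for paths and several other constraints, but not for cuts. It names tight curvature-based bounds as an open direction.

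**Min-max optimization with modular costs:** Averaging the costs gives an $l$-approximation for both the min-max and the min-max regret objective [1]. Min-max $s$–$t$ cut is strongly NP-hard already for two costs [3, 4]; see also [20]. For unbounded $l$, Kasperski and Zieliński [13] excluded a factor $\log^{1-\epsilon}l$ for paths, assignments and cuts, unless NP has quasi-polynomial algorithms. They asked whether the factor $l$ is best possible. Paths have since received a quasi-polynomial $O(\log n\log l)$-approximation [16] and $\tilde\Omega(\log^2 n)$ hardness [7]. For cuts, we know of no earlier hardness bound that is polynomial in $l$.

**Hardness of graph partitioning:** Raghavendra, Steurer and Tulsiani [22] excluded constant factors for Balanced Separator under the Small-Set Expansion Hypothesis (SSEH). A 2026 preprint of OpenAI [18] proves constant-factor NP-hardness of Uniform Sparsest Cut. Bonnet [6] extracted a balanced version and applied Cartesian powers of it to width parameters. We use these results as black boxes.

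### 1.3 Our Contributions

Table 1 lists the thresholds, which follow from Theorem 3. One minimum cut computation attains each of them, and every smaller constant factor is hard. In particular, a polynomial-time guarantee $\rho(l)$ for min-max cut must satisfy $\rho(l)\ge l$ for every $l$.

| Costs | Earlier hardness | Threshold for every fixed $l$ |
|---|---|---|
| Modular | $\log^{1-\epsilon}l$ | $l$ |
| Curvature $\kappa<1$ | $\max\{1/(1-\kappa),\log^{1-\epsilon}l\}$ | $l/(1-\kappa)$ |
| Clusters of size $r$, any curvature | as for modular costs | $lr$ |
| Curvatures $\kappa_i$, cluster sizes $r_i$ | inherited from the rows above | $\sum_i(1-\kappa_i+\kappa_i/r_i)^{-1}$ |

*Table 1: Bounds for Robust-Cut. The earlier logarithmic bounds require unbounded $l$.*

The upper bounds are small refinements of arguments in [1, 10, 11]. Our contribution is the lower bounds. Their complexity-theoretic inputs are stated in Section 2. Theorem 7, the value-oracle bound, needs no such input and allows $l$ to grow almost as fast as $n^{1/3}$.

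## 2 Main Ideas and Techniques

We write $\partial A$ for the set of edges with exactly one end in $A$, and $[N]=\{1,\dots,N\}$. All fixed parameters are rational.

**Curvature and clusters:** Let $r\in\{1,2,\dots,\infty\}$ and $\kappa\in[0,1]$, with $(r,\kappa)\ne(\infty,1)$. The class $\mathcal F(r,\kappa)$ consists of the monotone submodular $f$ with $f(\emptyset)=0$ such that:

- $f(e\mid X)\ge(1-\kappa)f(e)$ whenever $e\notin X$, that is, the curvature is at most $\kappa$;
- $f(X)=\sum_C f(X\cap C)$ for some partition of $E$ into *clusters* $C$ of at most $r$ edges.

The second condition is vacuous for $r=\infty$. Define

$$
K(r,\kappa)=\frac1{1-\kappa+\kappa/r}.
$$

This is the function $K$ of [10]. The next lemma is the bound of [11], applied to each cluster.

**Lemma 1.** *If $f\in\mathcal F(r,\kappa)$, then $f(X)\le\sum_{e\in X}f(e)\le K(r,\kappa)f(X)$.*

*Proof.* The first inequality is subadditivity. For the second, let $Y=X\cap C$ be non-empty, and add its elements starting with one, $e_1$, of largest value. This gives

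$$
f(Y)\ge\kappa f(e_1)+(1-\kappa)\sum_{e\in Y}f(e)\ge\Big(\frac\kappa r+1-\kappa\Big)\sum_{e\in Y}f(e).
$$

Now sum over the clusters. ∎

**Balanced cuts:** Our first input is the following statement.

> **(B)** There is $\eta>0$ such that, for every fixed integer $h\ge2$, a polynomial-time algorithm maps a 3-CNF formula $\varphi$ to a graph $J$ with non-negative rational edge weights $c$ and a rational probability measure $\mu$ on its vertices, with the following properties.
> - If $\varphi$ is satisfiable, some set $A$ has $\eta\le\mu(A)\le1-\eta$ and $c(\partial A)\le1$.
> - Otherwise, every set $A$ with $1/h\le\mu(A)\le1-1/h$ has $c(\partial A)\ge h$.

Bonnet [6, Lemma 3], building on [18], gives such a reduction with uniform $\mu$ and $\eta=1/40000$. His second property is $c(\partial A)\ge h'\mu(A)(1-\mu(A))$ for all $A$, where $h'$ is any fixed integer. Taking $h'=2h^2$ yields (B).

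Statement (B) also follows from SSEH. Apply [22, Theorem 3.5] with two parts and $\gamma=\epsilon$. In the positive case, a set of measure $1/2$ has boundary weight at most $(\epsilon+o(\epsilon))/2$. In the negative case, each set has boundary weight at least that of a Gaussian half-line of the same measure at correlation $1-\epsilon/2$, minus $\epsilon$. For measures in $[1/h,1-1/h]$ this is $\Omega_h(\sqrt\epsilon)-\epsilon$. Take $\epsilon$ small and divide the weights by $\epsilon$.

**Projection games:** A projection game has variable sets $U,U'$ and a probability distribution on constraints. A constraint $e$ joins some $u\in U$ to some $u'\in U'$ and carries a map $\pi_e:[L]\to[L']$. Labelings $a:U\to[L]$ and $a':U'\to[L']$ satisfy it if $\pi_e(a(u))=a'(u')$. The *value* of the game is the largest probability, over labelings, that a random constraint is satisfied. We discard constraints of probability zero and isolated variables.

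> **(P)** For every fixed $\gamma>0$, a polynomial-time algorithm maps $\varphi$ to a projection game with constant alphabets. Its value is at least $1-\gamma$ if $\varphi$ is satisfiable, and at most $\gamma$ otherwise.
>
> **(U)** The same holds with every $\pi_e$ a bijection.

Statement (P) follows from the PCP theorem and parallel repetition [5, 23]. Statement (U) is the Unique Games Conjecture [14]. It follows from SSEH [21] and is the main theorem of the preprint [19]. We have not re-verified the preprints [18, 19]. A reader who prefers to rely on refereed work can read Theorem 3 as conditional on SSEH.

**Layering:** Take many parallel $s$–$t$ paths of length $l$, and charge the $i$-th edge of each path to $f_i$. A good robust cut must sever different paths at different levels. We couple the paths by a graph in which a balanced split is cheap only if $\varphi$ is satisfiable. Otherwise, the following identity forces one cost to pay for all the paths. Put $d(\tau)=\min\{\tau,1-\tau\}$.

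**Lemma 2.** *Let $\tau_0=1$, $\tau_l=0$ and $\tau_1,\dots,\tau_{l-1}\in[0,1]$. Then some $i\in[l]$ satisfies*

$$
(\tau_{i-1}-\tau_i)+d(\tau_{i-1})+d(\tau_i)=1.
$$

*Proof.* Take the first $i$ with $\tau_i\le1/2$. Then $d(\tau_{i-1})=1-\tau_{i-1}$ and $d(\tau_i)=\tau_i$. ∎

For two modular costs, this layout is essentially the classical reduction from Bisection [3, 4, 20]. Encoding ordered labels by a layered cut goes back to Ishikawa [9] and others.

## 3 Algorithms and Hardness Results

Fix $l$ and pairs $(r_i,\kappa_i)$, and put $K_i=K(r_i,\kappa_i)$. We consider instances with $f_i\in\mathcal F(r_i,\kappa_i)$. The NP-hardness claims below use (B) and (P). They use (U) only if some $i$ has $2\le r_i<\infty$ and $\kappa_i>0$.

**Theorem 3.**

*(a) Robust-Cut has a polynomial-time $\sum_iK_i$-approximation. Approximating it within any smaller constant factor is NP-hard.*

*(b) Fix $\alpha_1,\dots,\alpha_l\ge1$. Suppose the input includes budgets $B_i>0$ that some cut meets simultaneously. A cut with $f_i(X)\le\alpha_iB_i$ for all $i$ can be found in polynomial time if*

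$$
\sum_{i=1}^l K_i/\alpha_i\le1.
$$

*If the sum exceeds $1$, finding such a cut is NP-hard.*

We build two graphs from the same formula $\varphi$ and then combine them. Throughout, $\delta\in(0,1)$ is fixed.

### 3.1 The Coupling Graph

Statement (B) supplies one cheap split, whereas we need a nested family of cheap splits in prescribed proportions. A Cartesian power, as in [6], provides this.

**Lemma 4.** *From $\varphi$ one can construct in polynomial time a graph $H$ with non-negative edge weights $b$ and a probability measure $\lambda$ on its vertex set $\Omega$, such that:*

1. *If $\varphi$ is satisfiable, then for every probability vector $(p_1,\dots,p_l)$ there is a chain $\Omega=R_0\supseteq R_1\supseteq\dots\supseteq R_l=\emptyset$ with $\lambda(R_{i-1}\setminus R_i)\le p_i+\delta$ and $b(\partial R_i)\le\delta$ for all $i\in[l]$.*
2. *Otherwise, $b(\partial T)\ge d(\lambda(T))-\delta$ for every $T\subseteq\Omega$.*

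*Proof.* Choose an integer $k$ with $(1-\eta)^k\le\delta$, and then an integer $h\ge2k/\delta$. This order of choices is possible because $\eta$ does not depend on $h$. Let $(J,c,\mu)$ be given by (B), and set $\Omega=V(J)^k$ and $\lambda=\mu^k$.

Join $u,v\in\Omega$ if they differ in exactly one coordinate $j$ and $u_jv_j$ is an edge of $J$. Give this edge the weight

$$
b(uv)=\frac2h\,c(u_jv_j)\prod_{j'\ne j}\mu(u_{j'}).
$$

For $T\subseteq\Omega$, let $T_{j,u}$ be the set of $x\in V(J)$ such that replacing $u_j$ by $x$ gives a point of $T$. Then

$$
b(\partial T)=\frac2h\sum_{j=1}^k\mathbb E_{u\sim\lambda}\,c(\partial T_{j,u}). \tag{2}
$$

Suppose $\varphi$ is satisfiable, and let $A$ be the set from (B). Partition $\Omega$ into $2^k$ cells according to which coordinates lie in $A$. Each cell has measure at most $(1-\eta)^k\le\delta$. If $T$ is a union of cells, each $T_{j,u}$ is one of $\emptyset$, $A$, $V(J)\setminus A$ and $V(J)$. Hence (2) gives $b(\partial T)\le2k/h\le\delta$.

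Order the cells and put $\sigma_i=\sum_{j>i}p_j$. For $0<i<l$, let $R_i$ be the union of the shortest initial segment of cells that has measure at least $\sigma_i$. These sets are nested, and $\sigma_i\le\lambda(R_i)\le\sigma_i+\delta$ for $0\le i\le l$. This proves the first claim.

Suppose $\varphi$ is unsatisfiable. Every $A\subseteq V(J)$ satisfies

$$
\mu(A)(1-\mu(A))\le\frac{c(\partial A)+1}{h},
$$

because either $c(\partial A)\ge h$ or one side has measure less than $1/h$. The Efron–Stein inequality bounds the variance of a function of independent coordinates by the sum of its expected variances in the single coordinates. Applying it to the indicator of $T$ and using (2), we get

$$
\lambda(T)(1-\lambda(T))\le\sum_{j=1}^k\mathbb E_u\big[\mu(T_{j,u})(1-\mu(T_{j,u}))\big]\le\frac{b(\partial T)}2+\frac kh.
$$

Since $d(\tau)\le2\tau(1-\tau)$ and $2k/h\le\delta$, the second claim follows. ∎

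### 3.2 The Curvature Gadget

The second graph acts like a single edge whose price drops by the full factor of Lemma 1 when $\varphi$ is satisfiable. It adapts two familiar devices: reducing projection games to label cuts [25], and testing several constraints at a common variable [15].

**Lemma 5.** *For fixed $(r,\kappa)$, one can construct from $\varphi$ in polynomial time a two-terminal multigraph $D$ and an explicit cost $g\in\mathcal F(r,\kappa)$ on its edges, such that:*

1. *If $\varphi$ is satisfiable, some vertex set containing the first terminal but not the second has boundary of cost at most $1/K(r,\kappa)+\delta$.*
2. *Otherwise, every edge set separating the terminals has cost at least $1-\delta$.*

*Proof.* If $K(r,\kappa)=1$, take one edge of cost $1$. Otherwise, put $q=r$ if $r$ is finite, and $q=\lceil2/\delta\rceil$ if $r=\infty$. Let $\gamma=\delta/(2q)$. Take the game from (U) if $r$ is finite, and from (P) if $r=\infty$.

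Sample a *star* $z=(e_1,\dots,e_q)$ as follows. Draw $u'\in U'$ from its marginal distribution, and then draw $q$ independent constraints conditioned on having endpoint $u'$. Let $\nu(z)$ be the probability of $z$, and let $u_j(z)\in U$ be the other endpoint of $e_j$. There are polynomially many stars, and each $e_j$ has the original constraint distribution.

For every $u\in U$, join the terminals by a separate chain of $L$ consecutive *segments* $(u,1),\dots,(u,L)$. Segment $(u,x)$ is a bundle of parallel edges. It contains one edge $(z,j,x)$ for every pair $(z,j)$ with $u_j(z)=u$. Define

$$
C(z,y)=\{(z,j,x):\pi_{e_j}(x)=y\},\qquad \psi(m)=(1-\kappa)m+\kappa\min\{m,1\},
$$

$$
g(X)=\sum_z\frac{\nu(z)}q\sum_{y\in[L']}\psi\big(|X\cap C(z,y)|\big).
$$

The clusters $C(z,y)$ partition the edges. If the maps are bijections, each cluster has exactly $q$ edges. The increments of $\psi$ are $1,1-\kappa,1-\kappa,\dots$, so $g\in\mathcal F(r,\kappa)$.

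For a labeling $a:U\to[L]$, let $X_a$ be the union of the segments $(u,a(u))$. It is the boundary of the set of vertices preceding these segments. Conversely, any separating edge set contains a whole segment of every chain, and so contains some $X_a$. By monotonicity it suffices to consider the sets $X_a$.

Let $N_z$ be the number of distinct values among $\pi_{e_j}(a(u_j(z)))$ for $j\in[q]$. Then

$$
g(X_a)=1-\kappa+\frac\kappa q\,\mathbb E_zN_z. \tag{3}
$$

If $\varphi$ is satisfiable, take $a$ from a pair of labelings of value at least $1-\gamma$. With probability at least $1-q\gamma$ all constraints of $z$ are satisfied, and then $N_z=1$. Since $N_z\le q$ always, (3) gives

$$
g(X_a)\le1-\kappa+\kappa/q+q\gamma\le1/K(r,\kappa)+\delta.
$$

If $\varphi$ is unsatisfiable, fix any $a$. Label each $u'\in U'$ by drawing a constraint $e=(u,u')$ conditioned on $u'$ and taking $\pi_e(a(u))$. For $j\ne j'$, the expected value of this pair of labelings equals the probability that positions $j$ and $j'$ of a random star give the same projected label. That probability is therefore at most $\gamma$.

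Finally, $N_z$ is at least $q$ minus the number of agreeing pairs of positions. Hence $\mathbb E_zN_z\ge q-\binom q2\gamma$, and (3) gives $g(X_a)\ge1-q\gamma\ge1-\delta$. ∎

### 3.3 Hardness of Robust-Cut

**Theorem 6.** *From $\varphi$ one can construct in polynomial time an instance of Robust-Cut with explicit costs $f_i\in\mathcal F(r_i,\kappa_i)$, such that:*

1. *If $\varphi$ is satisfiable, then for every probability vector $p$ some cut $X$ has $f_i(X)\le p_i/K_i+5\delta$ for all $i$.*
2. *Otherwise, every cut $X$ has $\max_if_i(X)\ge1-3\delta$.*

*Proof.* Take $(H,b,\lambda)$ from Lemma 4, and take $(D_i,g_i)$ from Lemma 5 with parameters $(r_i,\kappa_i)$.

For $0<i<l$, place a copy $H_i$ of $H$ on vertices $(v,i)$, $v\in\Omega$. Put $(v,0)=s$ and $(v,l)=t$ for all $v$, and let $H_0,H_l$ have no edges. For each $v\in\Omega$ and $i\in[l]$, insert a separate copy $D_i^v$ of $D_i$ with first terminal $(v,i-1)$ and second terminal $(v,i)$. Identifying these subgraphs with their edge sets, define

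$$
f_i(X)=\sum_{v\in\Omega}\lambda(v)\,g_i(X\cap D_i^v)+b(X\cap H_{i-1})+b(X\cap H_i). \tag{4}
$$

The clusters of $f_i$ are those of the copies of $D_i$, together with singletons. Thus $f_i\in\mathcal F(r_i,\kappa_i)$.

Suppose $\varphi$ is satisfiable, and take the chain $(R_i)$ for $p$. Put $(v,i)$ on the source side exactly when $v\in R_i$. If both terminals of $D_i^v$ lie on one side, put the whole copy on that side. Since the chain is nested, the only other case is $v\in R_{i-1}\setminus R_i$. There we use the cheap split from Lemma 5. The resulting cut satisfies

$$
f_i(X)\le(p_i+\delta)(1/K_i+\delta)+2\delta\le p_i/K_i+5\delta.
$$

Suppose $\varphi$ is unsatisfiable, and let $X$ be any cut. Let $T_i$ be the set of $v$ such that $(v,i)$ is reachable from $s$ after $X$ is removed. Put $\tau_i=\lambda(T_i)$, so that $\tau_0=1$ and $\tau_l=0$. For $0<i<l$, the set $X$ contains the copy of $\partial T_i$ in $H_i$. Lemma 4 therefore gives

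$$
b(X\cap H_i)\ge d(\tau_i)-\delta,
$$

and this is trivially true for $i=0$ and $i=l$ as well.

For every $v\in T_{i-1}\setminus T_i$, the set $X\cap D_i^v$ separates the terminals of $D_i^v$. These $v$ have total measure at least $\tau_{i-1}-\tau_i$. For the index $i$ of Lemma 2, Lemma 5 now gives

$$
f_i(X)\ge(1-\delta)(\tau_{i-1}-\tau_i)+d(\tau_{i-1})+d(\tau_i)-2\delta\ge1-3\delta. \qquad∎
$$

### 3.4 The Matching Algorithm and the Threshold

*Proof of Theorem 3.* (a) Put $Z=\sum_iK_i$. Let $\hat X$ be a minimum cut for the edge weights $\omega(e)=\sum_if_i(e)$, and let $X^*$ be an optimal robust cut. Lemma 1 gives

$$
\max_if_i(\hat X)\le\omega(\hat X)\le\omega(X^*)\le Z\max_if_i(X^*).
$$

For hardness, use $p_i=K_i/Z$ in Theorem 6. The optimum is at most $1/Z+5\delta$ if $\varphi$ is satisfiable, and at least $1-3\delta$ otherwise. The ratio tends to $Z$ as $\delta\to0$.

(b) Now put $Z=\sum_iK_i/\alpha_i$. If $Z\le1$, let $\hat X$ be a minimum cut for the weights $\omega(e)=\sum_if_i(e)/(\alpha_iB_i)$. For a cut $X^*$ that meets the budgets, and for every $j$,

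$$
\frac{f_j(\hat X)}{\alpha_jB_j}\le\omega(\hat X)\le\omega(X^*)\le Z\le1.
$$

If $Z>1$, set $p_i=K_i/(\alpha_iZ)$ and $B_i=1/(\alpha_iZ)+5\delta$. Choose $\delta$ so small that

$$
\alpha_iB_i=1/Z+5\alpha_i\delta<1-3\delta\qquad\text{for all }i.
$$

By Theorem 6, a satisfiable formula gives a cut that meets every budget $B_i$. An unsatisfiable formula gives no cut that meets even the relaxed budgets $\alpha_iB_i$. Running an algorithm for the search problem within its time bound and checking its output would therefore decide satisfiability. ∎

For two modular costs, part (b) shows that the classical Lagrangian trade-off $(1+\theta,\,1+1/\theta)$ of bicriteria optimization [17] is optimal for $s$–$t$ cuts at every $\theta>0$.

### 3.5 Hardness with Value Oracles

The averaging theorem of [10] applies to all non-negative costs. Since a sum of submodular functions can be minimized exactly, it gives an $l$-approximation for the unconstrained problem $\min_S\max_if_i(S)$. In this subsection the $f_i$ are non-negative and submodular, but need not be monotone or vanish at $\emptyset$.

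We replace the coupling graph by the planted functions of Svitkina and Fleischer [24], adapted to unequal side sizes. This removes all complexity assumptions.

**Theorem 7.** *Let $l\ge2$, $0<\epsilon\le1$ and $\rho<l/(1+\epsilon)$. Let $n=(l-1)N$, where $l$ divides $N$. For every randomized algorithm making at most $Q$ value queries, there are $l$ non-negative submodular functions on $n$ elements for which it returns a $\rho$-approximate solution with probability at most*

$$
(Q+1)(l-1)\exp\!\Big(-\frac{\epsilon^2N}{12\,l^2}\Big).
$$

*In particular, for fixed $\epsilon$ and $l=o((n/\log n)^{1/3})$, polynomially many queries do not suffice.*

*Proof.* Put $\gamma=\epsilon/(2l)$. Let $R\subseteq[N]$ have size $pN$, where $1/l\le p\le1/2$, and put $\beta=(p+\gamma)pN$. For $T\subseteq[N]$ define

$$
g_p(T)=\frac{\min\{|T|,pN\}-p|T|}{pN},\qquad
g^R(T)=\frac{\min\{|T|,\,pN,\,\beta+|T\setminus R|\}-p|T|}{pN}.
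$$

These functions have four properties.

*(i) Both are non-negative and submodular.* The function $\min\{|T|,\beta+|T\setminus R|\}$ equals $|T\setminus R|+\min\{|T\cap R|,\beta\}$, so it is monotone and submodular. Truncating a monotone submodular function at a constant preserves submodularity, as does subtracting a modular function. Each term in the minima is at least $p|T|$. For the third term, this uses $\beta\ge p^2N\ge p|T\cap R|$.

*(ii) $g_p(T)\ge d(|T|/N)$.* With $\tau=|T|/N$ we have $g_p(T)=\min\{\tau(1-p)/p,\,1-\tau\}$, and $p\le1/2$.

*(iii) $g^R(R)\le\gamma$.* The third term gives the bound $(\beta-p^2N)/(pN)=\gamma$.

*(iv) For fixed $T$ and uniformly random $R$ of size $pN$, we have $\Pr[g^R(T)\ne g_p(T)]\le e^{-\gamma^2N/3}$.* Fix a set $T'$ of size $pN$, contained in $T$ if $|T|\ge pN$ and containing $T$ otherwise. If the values differ, then $\beta+|T\setminus R|<\min\{|T|,pN\}$. In both cases this implies $|T'\cap R|>\beta=(1+\gamma/p)p^2N$. The variable $|T'\cap R|$ is hypergeometric with mean $p^2N$, and $\gamma/p\le1$. The multiplicative Chernoff bound, which is valid for sampling without replacement [8], gives the claim.

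For $1/2<p\le1-1/l$, define $g_p(T)=g_{1-p}([N]\setminus T)$ and $g^R(T)=g^{[N]\setminus R}([N]\setminus T)$. Complementation preserves (i)–(iv).

View a subset $S$ of the ground set $[N]\times[l-1]$ as a sequence $T_1,\dots,T_{l-1}\subseteq[N]$, and put $T_0=[N]$ and $T_l=\emptyset$. In analogy with (4), let

$$
f_i(S)=\frac{|T_{i-1}\setminus T_i|}N+G_{i-1}(T_{i-1})+G_i(T_i),\qquad G_0=G_l=0.
$$

In the *null instance*, $G_j=g_{1-j/l}$. In the *planted instance*, $G_j=g^{R_j}$, where $R_1\supset\dots\supset R_{l-1}$ is a uniformly random chain with $|R_j|=(1-j/l)N$. The first term of $f_i$ is a directed cut function, so every $f_i$ is non-negative and submodular by (i).

By (ii) and Lemma 2, every set has value at least $1$ in the null instance. By (iii), the choice $T_j=R_j$ has value at most $1/l+2\gamma=(1+\epsilon)/l$ in the planted instance.

Fix the algorithm's random choices and run it on the null instance. Its queries and its output form at most $Q+1$ sets, none of which depends on the chain. By (iv), the two instances agree on all these sets except with probability $(Q+1)(l-1)e^{-\gamma^2N/3}$. When they agree, the run on the planted instance is identical. Its output then has value at least $1$ and is not $\rho$-approximate. Averaging over the algorithm's random choices shows that some chain satisfies the stated bound. ∎

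### 3.6 Analysis of the Bounds for Various Constraints

**The segmentation model:** The costs (4) have the form (1) with $w\equiv1$. List the clusters of all $l$ costs, and let $\psi_j$ be the concave price of the $j$-th cluster, which may be zero. Leave $\mathcal E^i_j$ empty when that cluster belongs to a cost other than $f_i$.

**Voxel grids:** Theorems 3 and 6 hold on grids $[n]\times[m]\times\{0,1\}$. Suppose the graph of Theorem 6 has $n$ vertices and $m$ edges. Represent a vertex $v$ by the row $\{v\}\times[m]\times\{0\}$, and an edge $e=uv$ by the column $[n]\times\{e\}\times\{1\}$. Choose the terminals in the rows of $s$ and $t$.

The vertical edge at $(v,e)$ takes the role of $e$. Call the vertical edge at $(u,e)$ and all edges within these rows and columns *rigid*. Each rigid edge adds a modular cost $1$ to $f_1$, and all other grid edges are free.

A grid cut containing a rigid edge costs at least $1$. Any other grid cut induces a cut of the original graph with the same costs, because a surviving path there would lift to the grid. Conversely, a vertex bipartition of the original graph extends along the rigid edges to a bipartition of the grid with the same costs.

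**Min-max regret:** Let $l\ge2$ and let the costs be modular. In (4), cutting all the edges $D_j^v$ at a single level $j\ne i$ gives $f_i=0$. Every individual optimum is therefore zero, and regret equals cost. Hence the $l$-approximation of [1] for min-max regret $s$–$t$ cut is also optimal.

**Paths:** For $s$–$t$ paths and fixed $l$, the threshold is $\max_iK_i$. For the upper bound, apply the approximation scheme of [2] to the modular costs $\sum_{e\in X}f_i(e)$, as in [10]. By Lemma 1 this gives a factor $(1+\epsilon)\max_iK_i$.

For the lower bound, exchange series and parallel composition in Lemma 5. Each segment becomes a path, the $L$ segments of each $u$ are joined in parallel, and these pieces are joined in series. The simple paths between the terminals are exactly the sets $X_a$, so (3) and its estimates are unchanged. Use this cost for an index maximizing $K_i$, and set the other costs to zero.

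Thus the factors $K_i$ combine by a maximum for paths and by a sum for cuts.

## 4 Conclusions

For robust cooperative cuts with a fixed number of costs, linearizing and then summing gives the best possible constant factor. This holds for every choice of curvatures, cluster sizes and budget overruns covered by Theorem 3. More elaborate methods may do better in practice, but they cannot lower this worst-case factor in polynomial time.

Theorem 3 does not determine the best ratio as a function of the graph size when $l$ grows with the input. In the value-oracle model, we do not know whether averaging remains optimal for $l$ well above $n^{1/3}$.

## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten. Approximating min-max (regret) versions of some polynomial problems. *COCOON*, 2006.

[2] H. Aissi, C. Bazgan, D. Vanderpooten. Approximation of min-max and min-max regret versions of some combinatorial optimization problems. *European J. Oper. Res.* 179, 2007.

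[3] H. Aissi, C. Bazgan, D. Vanderpooten. Complexity of the min-max (regret) versions of min cut problems. *Discrete Optimization* 5, 2008.

[4] A. Armon, U. Zwick. Multicriteria global minimum cuts. *Algorithmica* 46, 2006.

[5] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[6] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[7] C. Carlson, Y. Makarychev, R. Mosenzon. Hardness of approximation for shortest path with vector costs. *SODA*, 2026.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[9] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI* 25, 2003.

[10] R. Iyer. Robust submodular minimization with applications to cooperative modeling. *ECAI*, 2020. arXiv:2001.09360.

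[11] R. Iyer, S. Jegelka, J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. *NIPS*, 2013.

[12] S. Jegelka, J. Bilmes. Submodularity beyond submodular energies: coupling edges in graph cuts. *CVPR*, 2011.

[13] A. Kasperski, P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Inform. Process. Lett.* 109, 2009. arXiv:0804.0396.

[14] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[15] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Comput. System Sci.* 74, 2008.

[16] S. Li, C. Xu, R. Zhang. Polylogarithmic approximations for robust s-t path. *ICALP*, 2024.

[17] M. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. Rosenkrantz, H. Hunt III. Bicriteria network design problems. *J. Algorithms* 28, 1998.

[18] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, September 2026.

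[19] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[20] C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of Web sources. *FOCS*, 2000.

[21] P. Raghavendra, D. Steurer. Graph expansion and the Unique Games Conjecture. *STOC*, 2010.

[22] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. *CCC*, 2012. Theorem numbering as in arXiv:1011.2586.

[23] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[24] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40, 2011.

[25] P. Zhang, J.-Y. Cai, L. Tang, W. Zhao. Approximation and hardness results for label cut and related problems. *J. Comb. Optim.* 21, 2011.
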